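# SHARP COUNTEREXAMPLES TO GAUSSIAN APPROXIMATION FOR MAXIMA OF SELF-NORMALIZED SUMS

Claude

*Autonomous unpublished manuscript*

Under unrestricted coordinate dependence, the Kolmogorov distance between a self-normalized maximum and its Gaussian counterpart can tend to one. Wu (2026) showed this with all marginal moments bounded and $\log p\sim(\log n)^3$. We determine exactly when and how fast it happens. For marginal tails $t^{-2}e^{-h(t)}$, with $h$ regularly varying of index $\alpha\in[0,1)$, the worst-case distance tends to one if and only if $\kappa_n=\log p/h(\sqrt{n/\log p})\to\infty$. It then equals $1-\exp\{-(c_\alpha+o(1))\kappa_n\}$, with $c_\alpha$ explicit, throughout the range $\log p=o(n)$. For polynomial and lognormal tails and $\kappa_n$ tending to a noninteger $\kappa>1$, its limit is $\Phi(\sqrt{\lfloor\kappa\rfloor})$. The marginal law of the counterexamples can be prescribed. With all moments bounded, superpolynomial dimension is necessary and sufficient for maximal failure, and a single fixed population exhibits it.

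*MSC2020 subject classifications.* Primary 60F05; secondary 60F10, 60G70, 62E20.

*Keywords and phrases.* Gaussian approximation, self-normalization, heavy tails, prescribed marginals, phase transition.

## 1. Introduction

Consider $n$ iid rows $(X_{i1},\dots,X_{ip})$, $p=p_n$, whose coordinates are centered and have variance one. With $0/0=0$, put

$$U_j=\frac{\sum_iX_{ij}}{(\sum_iX_{ij}^2)^{1/2}},\qquad M_n=\max_{j\le p}U_j,\qquad M_n^{\rm abs}=\max_{j\le p}|U_j|.$$

Let $Z$ be centered Gaussian with the covariance of a row, and put $H_n=\max_jZ_j$ and $H_n^{\rm abs}=\max_j|Z_j|$. We write $d_{\rm K}$ for the Kolmogorov distance and $\overline\Phi=1-\Phi$ for the standard normal tail.

Qiu, Chen and Shao (2025, Remark 2.4) conjectured that a marginal moment of order above two justifies replacing $M_n$ by $H_n$ under any correlation. Wu (2026) disproved this. He obtained $\liminf d_{\rm K}\ge\Phi(1)$ in polynomial dimension, and $d_{\rm K}\to1$ with all moments bounded and $\log p\sim(\log n)^3$, also for a fixed population. Wu, Guo and Zhou (2026, Example 2.3) gave a further counterexample for tail ratios. Under a fixed correlation gap the conjecture holds (Chernozhukov and Chetverikov, 2026).

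The closest result is that of Su and Zhao (2026). For bounded moments of order $\nu>2$, they proved that the worst-case error over rectangles has order $1\wedge(p/n^{(\nu-2)/2})^{1/\nu}$. For ordinary sums, see Zhang and Wu (2017) and Kock and Preinerstorfer (2024). The theorem of Su and Zhao locates the onset of failure in polynomial moment classes. Since it holds up to constants, it does not give the limiting error beyond that point or decide whether the error tends to one. We answer both questions for maxima, and we treat a general scale of tails.

Fix $t_0>1$, $\tau>0$ and a nondecreasing function $h$ on $[t_0,\infty)$ that is regularly varying of index $\alpha\in[0,1)$ and satisfies $h(t)\ge\tau\log t$. Let $\mathcal F_h$ be the set of laws $F$ with mean zero, variance one and

$$F\{y:|y|>t\}\le t^{-2}e^{-h(t)},\qquad t\ge t_0. \tag{1.1}$$

Call $F\in\mathcal F_h$ *extremal* if, for every $\varepsilon>0$,

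$$F\big((t,(1+\varepsilon)t]\big)\ge t^{-2}e^{-(1+o(1))h(t)},\qquad t\to\infty. \tag{1.2}$$

Let $\mathcal F$ be any subset of $\mathcal F_h$ containing an extremal law. Define $\Delta_n$ and $\Delta_n^{\rm abs}$ as the suprema of $d_{\rm K}(M_n,H_n)$ and $d_{\rm K}(M_n^{\rm abs},H_n^{\rm abs})$ over all row distributions with marginals in $\mathcal F$.

One may take $\mathcal F=\{F\}$, so that only the dependence varies. One may also take the moment class $\{\mathbb E|X|^\nu\le B\}$ with $\nu>2$ and $B>1$. Then $h(t)=(\nu-2)\log t-\log B$. An extremal member is obtained by standardizing a mixture of a random sign with a small amount of the density proportional to $|t|^{-\nu-1}(\log|t|)^{-2}$, $|t|\ge e$.

We assume throughout that $p\to\infty$ and $\log p=o(n)$, and we set

$$L=\log p,\qquad s=\sqrt{n/L},\qquad \kappa_n=L/h(s).$$

Theorem 4.1 shows that $\Delta_n\to1$ if and only if $\kappa_n\to\infty$, and that in this case

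$$1-\Delta_n=e^{-(c_\alpha+o(1))\kappa_n},\qquad c_\alpha=\frac{2}{4-\alpha^2}\Big(\frac{2\alpha}{2+\alpha}\Big)^{\alpha/2}\Big(\frac{2-2\alpha}{2-\alpha}\Big)^{1-\alpha}. \tag{1.3}$$

Here $0^0=1$, so $c_0=1/2$. Theorem 4.2 treats bounded $\kappa_n$. Together they give the following thresholds, of which the upper left entry is known from Su and Zhao (2026).

| Standardized marginals | $\Delta_n\to0$ if | $\Delta_n\to1$ if and only if |
|---|---|---|
| $\nu$ moments, or Student $t_\nu$ | $p\le n^c$, $c<(\nu-2)/2$ | $L/\log n\to\infty$ |
| Lognormal $e^{N(0,1)}$ | $L\le c(\log n)^2$, $c<1/8$ | $L/(\log n)^2\to\infty$ |
| Weibull of shape $\alpha<1$ | $L=o(n^{\alpha/(2+\alpha)})$ | $L/n^{\alpha/(2+\alpha)}\to\infty$ |

The proofs start from an identity that underlies the work of Shao (1999) and Jing, Shao and Wang (2003):

$$\tfrac12(U_j)_+^2=\sup_{\lambda\ge0}\sum_i\psi(\lambda X_{ij}),\qquad \psi(u)=u-u^2/2\le\tfrac12. \tag{1.4}$$

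Informally, a column reaches the level $x=\sqrt{2\theta L}$ by ordinary fluctuations at a cost of $\theta L$ in log-probability. It can spend the remaining $(1-\theta)L$ on entries of size $u\sqrt n/x$, each of which adds $\psi(u)$ to (1.4). Optimizing gives

$$c_\alpha=\gamma_\alpha\sup_{0<\theta<1}(1-\theta)(2\theta)^{\alpha/2},\qquad \gamma_\alpha=\sup_{u>0}u^{-\alpha}\psi(u), \tag{1.5}$$

with optimal values $\theta=\alpha/(2+\alpha)$ and $u=(2-2\alpha)/(2-\alpha)$.

Section 2 builds populations that follow this strategy, and Section 3 gives the bounds showing that no population does better. Section 4 contains the main theorems, and Section 5 treats a fixed population. Positive constants $c,C$ do not depend on $n$ or on the dependence between coordinates. Inequalities are asserted for large $n$, and all statements also hold along subsequences.

## 2. A construction with prescribed marginals

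Like Wu (2026), we combine a common factor with rare entries. Here the rare entries replace the factor, which preserves the marginal law, and we use many independent factors. Concatenation of independent copies also appears in Chernozhukov and Chetverikov (2026), and repeated large entries in the lower bounds of Su and Zhao (2026).

Fix a law $F$ with mean zero and variance one. Let $I=(b,b']$ with $0<b<b'\le2b$, and let $0<q\le\min\{F(I),1/2\}$. Put

$$F_1=F(\,\cdot\mid I),\qquad F_0=\frac{F-qF_1}{1-q},\qquad v=q(1+b^2).$$

A *block* consists of coordinates

$$X_j=(1-B_j)Y+B_j\xi_j, \tag{2.1}$$

where $Y\sim F_0$, $B_j\sim{\rm Bernoulli}(q)$ and $\xi_j\sim F_1$ are all independent. Each $X_j$ has law $F$, and

$$|\mathbb EY|\le4qb,\qquad|\mathbb EY^2-1|\le8v,\qquad\mathbb E(X_j-Y)^2\le8v. \tag{2.2}$$

Distinct coordinates of a block have correlation $1-v'\ge0$, where $0<v'\le16v$.

Suppose that the $p$ coordinates are divided as evenly as possible into $m$ independent blocks. In block $g$ we can write $Z_j=\sqrt{1-v'}\,G_g+\sqrt{v'}\,G_j'$ with independent standard normals. A union bound shows that, outside an event of probability $2e^{-L}$,

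$$|Z_j-\sqrt{1-v'}\,G_g|\le8\sqrt{vL}\quad\text{for every block }g\text{ and every }j\text{ in it}. \tag{2.3}$$

Below, $Y_1,\dots,Y_n$ are the sampled values of the factor of a given block.

**LEMMA 2.1 (Planted columns).** *Suppose that the population contains $m$ independent blocks of size at least $N$. Let $\lambda>0$ and $1\le k=o(n)$, and put*

$$\gamma=\inf_{t\in I}\psi(\lambda t),\qquad P_k=(c_Fnq/k)^ke^{-2nq},\qquad c_F=\tfrac12F((-\infty,0]).$$

*If $NP_k\ge e^{cL}$, then, outside an event of probability $e^{-L}$, each of these blocks has a column $j$ with*

$$\sum_i\psi(\lambda X_{ij})\ge\sum_i\psi(\lambda Y_i)+k\gamma.$$

PROOF. By Hoeffding's inequality, a block has at least $c_Fn$ nonpositive values $Y_i$, except with probability $e^{-2c_F^2n}$. Condition on such values. Independently of the others, each column has probability at least

$$\binom{\lceil c_Fn\rceil}{k}q^k(1-q)^n\ge P_k$$

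of having exactly $k$ replacements, all in rows with $Y_i\le0$. Such a column satisfies the inequality, since $\psi\le0$ on $(-\infty,0]$. The total failure probability is at most $p\{e^{-2c_F^2n}+\exp(-e^{cL})\}\le e^{-L}$. □

**LEMMA 2.2 (Moderate deviations of a factor).** *Let $x\to\infty$ and $\lambda=x/\sqrt n\to0$, and suppose that*

$$D:=n\int\min\{|\lambda y|^2,|\lambda y|^3\}\,F(dy)+n\lambda qb+x^2v=o(x^2).$$

*There is an absolute constant $C_0$ such that, for either sign,*

$$\mathbb P\Big(\sum_i\psi(\pm\lambda Y_i)\ge x^2/2-C_0D\Big)\ge(1-o(1))e^{-C_0D}\,\overline\Phi(x). \tag{2.4}$$

*If Lemma 2.1 also applies, with $\gamma\ge0$, then $z=(x^2+2k\gamma-2C_0D)^{1/2}$ satisfies*

$$\mathbb P(M_n<z)\le\exp\{-(1-o(1))e^{-C_0D}m\overline\Phi(x)\}+e^{-L}. \tag{2.5}$$

PROOF. We use the change of measure of Jing, Shao and Wang (2003). On the whole line, the functions $e^\psi$, $\psi e^\psi$, $\psi^2e^\psi$ and $|\psi|^3e^\psi$ differ from $1+u$, $u+u^2/2$, $u^2$ and $0$, respectively, by $O(\min\{u^2,|u|^3\})$. Also $F_0\le2F$, and $\lambda^3=O(D/n)$ because $F$ has variance one. By (2.2),

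$$A:=\mathbb Ee^{\psi(\pm\lambda Y)}=1+O(D/n).$$

Let $\Psi=\sum_i\psi(\pm\lambda Y_i)$ and $d\mathbb Q=A^{-n}e^\Psi d\mathbb P$. Under $\mathbb Q$ the summands are iid, and $\Psi$ has mean $w=x^2/2+O(D)$ and variance $x^2+O(D)$. The third absolute central moments sum to $O(D)$, so the Berry–Esseen error is $O(D/x^3)=o(1/x)$. Hence

$$\mathbb P(\Psi\ge w)=A^ne^{-w}\int_0^\infty e^{-t}\,\mathbb Q(0\le\Psi-w\le t)\,dt=A^ne^{-w}\,\frac{1+o(1)}{\sqrt{2\pi}\,x}.$$

This proves (2.4). Independence of the blocks, Lemma 2.1 and (1.4) give (2.5). □

## 3. Bounds under arbitrary dependence

In this section the marginals lie in $\mathcal F_h$ and the joint law is arbitrary. We use two known results. The first is Theorem 3 of Chernozhukov, Chetverikov and Kato (2015): for any correlation matrix,

$$\sup_x\mathbb P(|H_n-x|\le t)\le4t(1+\mathbb EH_n)\le Ct\sqrt L. \tag{3.1}$$

The second is Theorem 1 of Chernozhukov, Chetverikov, Kato and Koike (2026). Let $W$ be a sum of independent centered vectors in $\mathbb R^p$, not necessarily identically distributed, each bounded by $\delta$ in the maximum norm. If $W$ has unit coordinate variances and $\widetilde Z\sim N(0,{\rm Cov}\,W)$, then

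$$d_{\rm K}(\max_jW_j,\max_j\widetilde Z_j)\le C\delta\log(ep)\,\mathbb E\|\widetilde Z\|_\infty, \tag{3.2}$$

where $C$ is absolute and the covariance may be singular.

**LEMMA 3.1 (Gaussian tails).** *For all $y,K\ge0$,*

$$\mathbb P\big(H_n>\sqrt{y^2+K}\big)\ge2\overline\Phi(\sqrt K)\,\mathbb P(H_n>y).$$

PROOF. The first step is the monotonicity argument behind (3.1). Delete repeated coordinates, and let $R$ be the correlation matrix. The coordinate $Z_j$ is maximal exactly when

$$Z_j\ge\Theta_j:=\max_{l\ne j}\frac{Z_l-R_{jl}Z_j}{1-R_{jl}},$$

and $\Theta_j$ is independent of $Z_j$. Thus $\mathbb P(H_n>x)=\sum_j\mathbb E\overline\Phi(x\vee\Theta_j)$, and $\mathbb P(H_n>x)/\overline\Phi(x)$ is nondecreasing.

Craig's (1991) formula states that $2\overline\Phi(\sqrt t)=\mathbb E\exp\{-t/(2\sin^2\vartheta)\}$, with $\vartheta$ uniform on $(0,\pi/2)$. Chebyshev's association inequality then gives $\overline\Phi(\sqrt{y^2+K})\ge2\overline\Phi(\sqrt K)\overline\Phi(y)$. □

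Fix $\eta>0$ with $\alpha(1+\eta)<1$, and define

$$\omega=h(s)^{1+\eta},\qquad a=s/\omega,\qquad\rho=\sqrt L/\omega.$$

Then

$$\sqrt n/a=\omega\sqrt L,\qquad\rho\sqrt L=\kappa_nh(s)^{-\eta}=o(\kappa_n). \tag{3.3}$$

Regular variation gives $a\ge s^c$ and $\log\omega=o(h(a))$. For $\alpha=0$, the latter follows from $\log\omega=o(\log s)$ and $h(a)\ge\tau\log a$.

Given $\beta\in[0,1)$, choose $r>1$ with $\beta r^\alpha<1$ and apply (1.1) on the shells $(ar^l,ar^{l+1}]$. This yields

$$\mathbb E\big[X_{1j}^2e^{\beta h(|X_{1j}|)};|X_{1j}|>a\big]\le r^2\sum_{l\ge0}e^{-2ch(ar^l)}\le Ce^{-ch(a)}=O(\omega^{-10}), \tag{3.4}$$

where the sum was bounded using $h(t)\ge\tau\log t$.

Write $X'_{ij}=X_{ij}1\{|X_{ij}|\le a\}$ and $X''_{ij}=X_{ij}-X'_{ij}$, and set

$$T_j=n^{-1/2}\sum_iX'_{ij},\qquad Q_j=n^{-1}\sum_i(X'_{ij})^2,\qquad T^*=\max_jT_j.$$

By (3.4), $|\mathbb ET_j|=O(\sqrt L\,\omega^{-9})$. Bernstein's inequality gives $\mathbb E\max_jT_j^2\le CL$, and the same bound holds if some rows are omitted from the sums.

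**LEMMA 3.2 (Truncated maxima).** *We have $|\mathbb ET^*-\mathbb EH_n|\le C\rho$. If $\rho\sqrt L\to0$, then $d_{\rm K}(T^*,H_n)\to0$.*

PROOF. First, (3.2) implies

$$|\mathbb E\max_jW_j-\mathbb E\max_j\widetilde Z_j|\le C\delta\log(ep). \tag{3.5}$$

To see this, add to all coordinates of $W$ the same variable, namely $t/\sqrt N$ times a sum of $N$ independent signs, and divide by $\sqrt{1+t^2}$. For large $t$ and $N\ge t^2/\delta^2$, the new summands are bounded by $\delta/t$ and the new expected Gaussian norm is at most $2$. Apply (3.2) at the threshold zero and let $N\to\infty$ to get

$$\big|\mathbb E\overline\Phi(\max_jW_j/t)-\mathbb E\overline\Phi(\max_j\widetilde Z_j/t)\big|\le C\delta\log(ep)/t.$$

Multiplying by $t$ and letting $t\to\infty$ proves (3.5).

Now let $\widetilde X_{ij}$ be $X'_{ij}$ standardized to mean zero and variance one, and let $W_j=n^{-1/2}\sum_i\widetilde X_{ij}$. We may take $\delta=3a/\sqrt n=3\rho/L$. Choose $(Z,\widetilde Z)$ jointly Gaussian with the covariance of $(X_{1\cdot},\widetilde X_{1\cdot})$. By (3.4), both $1-{\rm Var}\,X'_{1j}$ and $\mathbb E(Z_j-\widetilde Z_j)^2$ are $O(\omega^{-10})$. Hence

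$$\mathbb E\max_j|T_j-W_j|+\mathbb E\max_j|Z_j-\widetilde Z_j|\le\rho.$$

The first assertion follows from (3.5), and the second from (3.1) and (3.2). □

**LEMMA 3.3 (Gain from large entries).** *Fix $\varepsilon\in(0,1)$. On an event of probability at least $1-e^{-cL}$, we have $\max_j|Q_j-1|\le4/\omega$, $\max_j|T_j|\le2\sqrt L$ and*

$$(M_n)_+^2\le(T^*)_+^2+2(1+\varepsilon)^2c_\alpha\kappa_n. \tag{3.6}$$

*Suppose further that $\kappa_n\to\kappa<\infty$, that $\alpha=0$ or $\kappa=0$, and that $(1+\varepsilon)\kappa<k+1$ for $k=\lfloor\kappa\rfloor$. Then, on the same event,*

$$(M_n)_+^2\le(T^*)_+^2+k+o(1),\qquad\text{and}\qquad|M_n-T^*|=o(L^{-1/2})\ \text{ if }k=0. \tag{3.7}$$

PROOF. Since $\mathbb E(X'_{1j})^4\le a^2$ and $n/a^2=L\omega^2$, Bernstein's inequality gives the bound on the $Q_j$ except with probability $2e^{-3L}$.

Let $\Lambda_j$ be the sum of $h(|X_{ij}|)$ over the rows with $|X_{ij}|>a$. Fix $\zeta<1$, the reciprocal of an integer. For $|t|\le2\sqrt L$ we have $|tX'_{ij}|/\sqrt n\le2/\omega$. Taylor expansion and (3.4) give

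$$\mathbb Ee^{tT_j+(1-\zeta)\Lambda_j}\le\Big(\mathbb Ee^{tX'_{1j}/\sqrt n}+\frac{C}{a^2\omega^{10}}\Big)^n\le e^{t^2/2+o(L)}.$$

Therefore, except with probability $e^{-\zeta L/2}$,

$$tT_j-t^2/2+(1-\zeta)\Lambda_j\le(1+\zeta)L$$

for all $j$ and all integer multiples $t$ of $\zeta\sqrt L$ in $[-2\sqrt L,2\sqrt L]$. The endpoints give $|T_j|\le2\sqrt L$. Taking the grid point nearest to $T_j$, with $\zeta$ small enough, gives

$$T_j^2/2+\Lambda_j\le(1+\varepsilon)L\qquad\text{for all }j. \tag{3.8}$$

The rest of the proof is deterministic.

We use Potter's bound and the uniform convergence theorem (Bingham, Goldie and Teugels, 1987, Theorems 1.5.6 and 1.5.2). With the monotonicity of $h$, they give, for each fixed $\zeta\in(0,1)$ and uniformly in $t$,

$$\frac ts\le2\zeta^{(1-\alpha)/2}\frac{h(t)}{h(s)}\quad(a<t\le\zeta s),\qquad\frac{h(s)}{h(t)}\le\Big(\frac st\Big)^\alpha+o(1)\quad(t>\zeta s). \tag{3.9}$$

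For $u\ge0$ we have $\psi(u)_+\le\min\{u,1/2,\gamma_\alpha u^\alpha\}$. Since $\zeta$ is arbitrary, it follows that

$$\psi(rt/s)\le(\gamma_\alpha r^\alpha+o(1))\frac{h(t)}{h(s)}\qquad\text{uniformly in }t>a,\ 0\le r\le3. \tag{3.10}$$

Fix $j$, and put $y_i=X''_{ij}/\sqrt n$ and $\theta=(T_j)_+^2/(2L)$. By (1.4),

$$\tfrac12(U_j)_+^2=xT_j-\tfrac12x^2Q_j+\sum_i\psi(xy_i),\qquad x=\frac{(T_j+\sum_iy_i)_+}{Q_j+\sum_iy_i^2}. \tag{3.11}$$

The first two terms total at most $(T_j)_+^2/(2Q_j)=(T_j)_+^2/2+o(\kappa_n)$. By (3.8), at most $2L/h(a)=o(L)$ of the $y_i$ are nonzero. Cauchy–Schwarz therefore gives $r:=x/\sqrt L\le\sqrt{2\theta}+o(1)\le3$. Using $\psi(u)\le\psi(|u|)$, (3.10) and (3.8), we bound the last sum in (3.11) by

$$\{\gamma_\alpha(2\theta)^{\alpha/2}+o(1)\}(1+\varepsilon-\theta)\kappa_n\le\{(1+\varepsilon)^{1+\alpha/2}c_\alpha+o(1)\}\kappa_n.$$

This proves (3.6).

Under the further assumptions, (3.8) allows at most $k$ entries with $|X_{ij}|>\zeta s$ in a column, for each fixed $\zeta$. Each contributes at most $1/2$ to (3.11). By (3.9), the other entries exceeding $a$ satisfy $\sum|X_{ij}|/s\le4\zeta^{(1-\alpha)/2}\kappa_n$. Letting $\zeta\downarrow0$ proves the first part of (3.7). If $k=0$, the same argument gives $\sum_i|y_i|=o(L^{-1/2})$. Then $|U_j-T_j|=o(L^{-1/2})+O(\rho)=o(L^{-1/2})$, uniformly in $j$. □

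The fact that one entry raises $(U_j)_+^2$ by at most one is also used by Wu, Guo and Zhou (2026).

Large entries can also decrease $U_j$. To control this, we select a nearly maximal column by the exponential mechanism of McSherry and Talwar (2007). Using its stability to limit selection bias is an idea from adaptive data analysis; see Bassily et al. (2016).

**LEMMA 3.4 (Stable selection).** *For $n'\le n$, let $T'_j=n^{-1/2}\sum_{i\le n'}X'_{ij}$. There is a randomized index $J$, based on the first $n'$ rows, such that $\mathbb E(\max_jT'_j-T'_J)\le\rho$ and, except with probability $O(\omega^{-8})$,*

$$n^{-1/2}\sum_{i\le n'}|X''_{iJ}|\le\rho,\qquad n^{-1}\sum_{i\le n'}(X''_{iJ})^2\le1/\omega.$$

PROOF. Choose $J=j$ with conditional probability $w_j$ proportional to $\exp(\sum_{i\le n'}X'_{ij}/a)=\exp(\omega\sqrt L\,T'_j)$. The entropy of these weights is at most $L$, so $\sum_jw_jT'_j\ge\max_jT'_j-\rho$.

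Let $w_j^{(i)}$ be the weights computed without row $i$. They are independent of that row, and $w_j\le e^2w_j^{(i)}$. Hence $\mathbb E\phi(X_{iJ})\le e^2\max_j\mathbb E\phi(X_{ij})$ for every $\phi\ge0$. By (3.4), the two displayed sums have expectations $O(\rho\omega^{-8})$ and $O(\omega^{-10})$. Markov's inequality finishes the proof. □

## 4. Sharp counterexamples

All theorems below hold for absolute maxima and for Studentized means, with the one change stated in Theorem 4.2. Two reductions will be used without further mention.

Upper bounds for absolute maxima follow by applying Section 3 to the vector $(X,-X)$. This changes $\kappa_n$ by a factor $1+o(1)$.

The Student statistic is $f_n(U_j)$, where $f_n(u)=u\sqrt{(n-1)/(n-u^2)}$ is odd and increasing, with $f_n(\pm\sqrt n)=\pm\infty$. Every upper or lower bound on $M_n$ that we use has size $O(\sqrt L)$. The map $f_n$ moves such a bound by $O(\sqrt L/s^2)=o(\rho)$, and moves its square by $O(L/s^2)$, which is both $o(\kappa_n)$ and $o(L/s)$. These changes are absorbed by the error terms in each proof.

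### 4.1. Maximal approximation error

**THEOREM 4.1.** *We have $\Delta_n\to1$ if and only if $\kappa_n\to\infty$. In that case, with $c_\alpha$ as in (1.3),*

$$\boxed{\ \frac{\log(1-\Delta_n)}{\kappa_n}\longrightarrow-c_\alpha,\qquad\frac{\log(1-\Delta_n^{\rm abs})}{\kappa_n}\longrightarrow-c_\alpha.\ }$$

PROOF. *Lower bound on the error.* Let $F\in\mathcal F$ be extremal. Fix $\theta\in(0,1)$, $u\in(0,1]$ and $0<\varepsilon<1-\theta$. In Section 2, take $x=\sqrt{2\theta L}$, $\lambda=x/\sqrt n$, $b=u/\lambda$ and

$$I=(b,(1+\varepsilon)b],\quad q=F(I),\quad k=\Big\lfloor\frac{(1-\theta-\varepsilon)L}{h(b)}\Big\rfloor,\quad m=\Big\lceil\frac{e^{\varepsilon\kappa_n}}{\overline\Phi(x)}\Big\rceil.$$

Then $h(b)\sim u^\alpha(2\theta)^{-\alpha/2}h(s)$, $n/b^2\asymp L$ and $k=o(L)$. By (1.1) and (1.2), $nq=O(Le^{-h(b)})$ and $c_Fnq/k\ge e^{-(1+o(1))h(b)}$. Thus $P_k\ge e^{-(1-\theta-\varepsilon+o(1))L}$. The blocks have size $e^{(1-\theta+o(1))L}$, so Lemma 2.1 applies.

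If $\alpha>0$, then $F$ has a third moment and the first term of $D$ is $O(L/s)$. If $\alpha=0$, that term is $O(Ls^{-\min\{\tau/2,1\}})$. Also $v\le2e^{-h(b)}$. In both cases,

$$D+x\sqrt{vL}=o(\kappa_n). \tag{4.1}$$

Consequently $z^2=x^2+2(c'+o(1))\kappa_n$ in Lemma 2.2, where

$$c'=(1-\theta-\varepsilon)(2\theta)^{\alpha/2}u^{-\alpha}\min_{[u,(1+\varepsilon)u]}\psi.$$

By (2.5), $\mathbb P(M_n<z)\le\exp(-e^{\varepsilon\kappa_n/2})+e^{-L}$. For $y\ge x$ we have $\overline\Phi(y)\le e^{-(y^2-x^2)/2}\overline\Phi(x)$, so (2.3) gives

$$\mathbb P(H_n^{\rm abs}\ge z)\le2m\overline\Phi(z-8\sqrt{vL})+2e^{-L}\le e^{-(c'-\varepsilon+o(1))\kappa_n}. \tag{4.2}$$

The sum of these two probabilities bounds both $1-\Delta_n$ and $1-\Delta_n^{\rm abs}$. By (1.5), $c'-\varepsilon$ can be made arbitrarily close to $c_\alpha$.

*Upper bound on the error.* Take any sequence of admissible populations, fix $\varepsilon\in(0,1)$ and put $K=2(1+\varepsilon)^2c_\alpha\kappa_n$. For any $z$ and $z'$, monotonicity of distribution functions gives

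$$1-\sup_x\{\mathbb P(M_n>x)-\mathbb P(H_n>x)\}\ge\min\{\mathbb P(M_n\le z),\mathbb P(H_n>z)\}, \tag{4.3}$$

$$1-\sup_x\{\mathbb P(H_n>x)-\mathbb P(M_n>x)\}\ge\min\{\mathbb P(H_n\le z'),\mathbb P(M_n>z')\}. \tag{4.4}$$

By passing to subsequences, it suffices to treat two cases.

*Case 1: $\rho\sqrt L\to0$.* By (3.3), this includes bounded $\kappa_n$. Lemmas 3.3 and 3.4, with $n'=n$, give $M_n\ge U_J=T^*+O_{\mathbb P}(\rho)$. By Lemma 3.2 and (3.1),

$$\sup_x\{\mathbb P(H_n>x)-\mathbb P(M_n>x)\}\to0. \tag{4.5}$$

Choose $\mu>0$ with $\mathbb P(H_n>\mu)=1/4$, and put $z=\sqrt{\mu^2+K}$. Lemmas 3.2 and 3.3 give $\mathbb P(M_n\le z)\ge3/4-o(1)$. Lemma 3.1 gives $\mathbb P(H_n>z)\ge\overline\Phi(\sqrt K)/2$. Therefore

$$1-d_{\rm K}(M_n,H_n)\ge\overline\Phi(\sqrt K)/2.$$

This is bounded away from zero if $\kappa_n$ is bounded, and equals $e^{-K/2+o(\kappa_n)}$ if $\kappa_n\to\infty$.

*Case 2: $\rho\sqrt L=L/\omega\ge c$.* Now $\kappa_n\ge c\,h(s)^\eta$, so $\omega^{-2}=e^{-o(\kappa_n)}$. The exceptional probabilities in Lemmas 3.3 and 3.4 are $o(\omega^{-2})$. By Cantelli's inequality, any variable $V$ with variance $O(L)$ satisfies

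$$\mathbb P(V<\mathbb EV+\rho)\ge c\omega^{-2},\qquad\mathbb P(V>\mathbb EV-\rho)\ge c\omega^{-2}. \tag{4.6}$$

Put $\mu=\mathbb EH_n\in[0,\sqrt{2L}]$ and $z=\{(\mu+C\rho)^2+K\}^{1/2}$, with $C$ large. Lemma 3.2, (4.6) for $T^*$, and (3.6) give $\mathbb P(M_n\le z)\ge c\omega^{-2}$. By (4.6) and $\mathbb P(H_n>0)\ge1/2$, we also have $\mathbb P(H_n>(\mu-\rho)_+)\ge c\omega^{-2}$. Since $z^2=(\mu-\rho)_+^2+K+o(\kappa_n)$, Lemma 3.1 shows that (4.3) is at least $e^{-K/2-o(\kappa_n)}$.

For (4.4), take $z'=\mu+\rho$, so that $\mathbb P(H_n\le z')\ge c\omega^{-2}$. Set aside $N=\lceil L/\omega\rceil$ batches of $\lceil s^2\rceil$ rows at the end of the sample. This leaves $n'=n-O(n/\omega)$ rows. Exchangeability gives $\mathbb E(T'\mid T)=(n'/n)T$ for the vectors $T'$ and $T$. By Jensen's inequality and Lemmas 3.2 and 3.4,

$$\mathbb ET'_J\ge(n'/n)\mathbb ET^*-\rho\ge\mu-C\rho.$$

Apply (4.6) to $T'_J$, together with Lemmas 3.3 and 3.4. With probability at least $c\omega^{-2}$,

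$$n^{-1/2}\sum_{i\le n'}X_{iJ}\ge\mu-C_1\rho,\qquad n^{-1}\sum_{i\le n'}X_{iJ}^2\le1+5/\omega. \tag{4.7}$$

Condition on the first $n'$ rows and $J$, and fix $A>0$. The central limit theorem and the law of large numbers for the squares hold uniformly on $\mathcal F_h$, since a moment of order above two is bounded. Thus, independently and with probability at least $\overline\Phi(A)/2$, each batch in column $J$ has sum at least $As$ and sum of squares at most $2s^2$. If this happens in all batches and (4.7) holds, then

$$U_J\ge\frac{\mu+(A-C_1)\rho}{\sqrt{1+C_2/\omega}}>\mu+2\rho$$

for large $A$, because $C_1$ and $C_2$ do not depend on $A$. Since $N=o(\kappa_n)$, we obtain $\mathbb P(M_n>z')\ge e^{-o(\kappa_n)}$. So (4.4) is at least $e^{-o(\kappa_n)}$.

In both cases, $1-d_{\rm K}(M_n,H_n)\ge e^{-K/2-o(\kappa_n)}$ when $\kappa_n\to\infty$. Let $\varepsilon\downarrow0$. □

### 4.2. The critical range

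**THEOREM 4.2.** (i) *Let $\alpha=0$ and $h(th(t))\sim h(t)$, as holds for polynomial and lognormal tails. Suppose that $\kappa_n\to\kappa$. If $\kappa<1$, then $\Delta_n\to0$ and $\Delta_n^{\rm abs}\to0$. If $k<\kappa<k+1$ for an integer $k\ge1$, then*

$$\Delta_n\longrightarrow\Phi(\sqrt k),\qquad\Delta_n^{\rm abs}\longrightarrow2\Phi(\sqrt k)-1.$$

(ii) *If $0<\alpha<1$, then each of $\Delta_n$ and $\Delta_n^{\rm abs}$ tends to zero if and only if $\kappa_n\to0$.*

PROOF. In both parts, convergence to zero follows from the second assertion of (3.7), Lemma 3.2 and (3.1).

*Upper bound in (i).* Fix $K>k$. In view of (4.5), we need only bound $\mathbb P(M_n>x)-\mathbb P(H_n>x)$. Uniformly for $x\ge\sqrt K$, (3.7) and Lemmas 3.2 and 3.1 bound it by

$$\mathbb P(H_n>\sqrt{x^2-K})-\mathbb P(H_n>x)+o(1)\le1-2\overline\Phi(\sqrt K)+o(1).$$

For $x<\sqrt K$, it is at most $\mathbb P(H_n\le\sqrt K)\le\Phi(\sqrt K)$. For absolute maxima, this last bound becomes $\mathbb P(|Z_1|\le\sqrt K)=2\Phi(\sqrt K)-1$. Let $K\downarrow k$.

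*Lower bound in (i).* Take an extremal $F$ and a single block, with $b=sh(s)$, $I=(b,(1+\varepsilon)b]$, $q=F(I)$ and $\lambda=1/b$. Then

$$n/b^2\sim\kappa/h(s)\to0,\qquad nq=e^{-(1+o(1))h(s)},\qquad pP_k=e^{(\kappa-k+o(1))h(s)}.$$

By (2.2), $\sum_i\psi(Y_i/b)\to0$ in probability. Lemma 2.1 and (1.4) give $M_n\ge\sqrt{k(1-\varepsilon^2)}-o_{\mathbb P}(1)$. Since $vL\to0$, (2.3) gives $H_n\Rightarrow G$ and $H_n^{\rm abs}\Rightarrow|G|$, with $G\sim N(0,1)$. Compare distribution functions just below $\sqrt{k(1-\varepsilon^2)}$, and let $\varepsilon\downarrow0$.

*Necessity in (ii).* By Theorem 4.1, we may suppose that $\kappa_n\to\kappa\in(0,\infty)$. Fix $u\in(0,1/2]$ with $u^\alpha<\kappa/4$. Take an extremal $F$ and

$$x=\sqrt L,\quad b=us,\quad I=(b,2b],\quad q=F(I),\quad k=1,\quad m=\lceil1/\overline\Phi(x)\rceil.$$

Then $\gamma=\psi(u)>0$, $P_1\ge e^{-L/4}$, and the blocks have size $e^{(1/2+o(1))L}$. As in (4.1), $D+x\sqrt{vL}\to0$, so $z^2=x^2+2\gamma+o(1)$. By (2.5) and (2.3),

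$$\limsup\mathbb P(M_n<z)\le e^{-1}<\exp(-e^{-\gamma})\le\liminf\mathbb P(H_n<z).$$

For absolute maxima, also apply (2.4) with the minus sign and with $x^2$ replaced by $x^2+2\gamma+2\varepsilon$. This event is disjoint from the one with the plus sign, because the two force opposite signs of $\sum_iY_i$. Since $nq\to0$, every block has a column without replacements with probability tending to one. Hence, for small $\varepsilon$,

$$\limsup\mathbb P(M_n^{\rm abs}<z)\le\exp(-1-e^{-\gamma-\varepsilon})<\exp(-2e^{-\gamma})\le\liminf\mathbb P(H_n^{\rm abs}<z).\qquad\square$$

For $\nu$ moments and $p\sim n^A$, we have $\kappa=2A/(\nu-2)$. The constants $\Phi(1)$ and $2\Phi(1)-1$ in Wu (2026, Theorem 3.1) are thus the first step of an exact staircase.

### 4.3. Light tails

Maximal failure occurs even when every coordinate is exactly normal, so that each Student statistic has its exact $t$ distribution.

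**THEOREM 4.3.** *Let $F$ be any law with mean zero, variance one and a finite third absolute moment. If $L/n^{1/3}\to\infty$, there are populations with all marginals equal to $F$ for which $d_{\rm K}(M_n,H_n)\to1$.*

PROOF. Fix $I=(b,2b]$ with $F(I)>0$, and a small $\varepsilon>0$. Put $x=\sqrt{\varepsilon L}$ and $A_n=xL/\sqrt n$, so that $A_n\to\infty$ and $A_n=o(L)$. Take

$$q=\varepsilon L/n,\qquad k=\lfloor\varepsilon^{1/4}L\rfloor,\qquad m=\lceil e^{\sqrt\varepsilon A_n}/\overline\Phi(x)\rceil.$$

For small $\varepsilon$ we have $m\le e^{L/4}$ and $P_k\ge(c_F\varepsilon^{3/4})^ke^{-2\varepsilon L}\ge e^{-L/4}$, so Lemma 2.1 applies. With $C$ independent of $\varepsilon$,

$$D\le C\varepsilon A_n,\qquad x\sqrt{vL}\le C\sqrt\varepsilon A_n,\qquad k\gamma\sim b\varepsilon^{1/4}A_n.$$

For small $\varepsilon$, (2.5) gives $\mathbb P(M_n<z)\to0$, and the first inequality of (4.2) gives $\mathbb P(H_n^{\rm abs}\ge z)\to0$. □

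For bounded $F$, the order $n^{1/3}$ cannot be lowered. Indeed, Hoeffding's inequality gives $\max_j|U_j-n^{-1/2}\sum_iX_{ij}|=O_{\mathbb P}(L/\sqrt n)$, so (3.1) and (3.2) yield $d_{\rm K}\to0$ when $L=o(n^{1/3})$.

## 5. A single fixed population

One population can exhibit the threshold of Theorem 4.1 for a whole range of dimension sequences at once.

**THEOREM 5.1.** *Let $F\in\mathcal F_h$ be extremal. There is a law on $\mathbb R^{\mathbb N}$, with all marginals $F$ and all finite covariance matrices positive definite, that has the following property. For every sequence $p_n$ with $12\log L\le h(s)$, the maxima based on $n$ observations of the first $p_n$ coordinates satisfy*

$$d_{\rm K}(M_n,H_n)\to1\quad\Longleftrightarrow\quad\kappa_n\to\infty.$$

The condition on $p_n$ holds for $L\le n^{\tau/(24+\tau)}$. If $h(t)/\log t\to\infty$, it holds for $L\le n^{1-\varepsilon}$, for any $\varepsilon>0$.

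PROOF. Arrange the coordinates in successive independent groups $g\ge g_0$, with $g_0$ large. Group $g$ has a variable $\Xi_g\sim F$. It contains one block of $g$ coordinates for every integer $\ell\le g$ with $2^\ell\ge t_0$ and $h(2^\ell)\ge3\log\log g$.

This block is given by (2.1) with $I=(2^\ell,2^{\ell+1}]$ and $q=F(I)$. Its factor $Y$ equals $\Xi_g$ if $\Xi_g\notin I$, and is a fresh draw from $F_0=F(\,\cdot\mid I^c)$ otherwise. All marginals equal $F$. Given the factors, the coordinates are independent with positive expected conditional variances, which proves positive definiteness.

Necessity follows from Theorem 4.1, so suppose that $\kappa_n\to\infty$. Group $g$ has between $g^2/2$ and $g^2$ coordinates. If $m$ indexes the last complete group among the first $p$ coordinates, then $\log m=L/3+O(1)$. Define $x$ by $m\overline\Phi(x)=e^{\kappa_n/100}$, so that $x^2\sim2L/3$. Put $\lambda=x/\sqrt n$ and choose $b=2^\ell$ with $1/4<\lambda b\le1/2$. Then

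$$\gamma\ge1/5,\qquad s/4\le b\le s,\qquad h(b)\ge h(s)/4\ge3\log L,\qquad\ell=O(h(s))=o(L).$$

Hence every group with $m/2<g\le m$ contains a block of type $\ell$.

For $k=\lfloor\kappa_n/4\rfloor$, the estimates in the proof of Theorem 4.1 give $P_k\ge e^{-(1/4+o(1))L}$ and $D=o(\kappa_n)$. Apply (2.5) to these blocks, whose number and sizes are at least $m/2$. With $z_0=(x^2+\kappa_n/11)^{1/2}$, we obtain

$$\mathbb P(M_n>z_0)\to1,\qquad m\overline\Phi(z_0)\le e^{\kappa_n/100-\kappa_n/22}\to0.$$

Let $(G_g,Z_j)$ be a centered Gaussian family with the covariance of $(\Xi_g,X_j)$. For $j$ in a block of type $\ell$ in group $g$,

$$\mathbb E(Z_j-G_g)^2=\mathbb E(X_j-\Xi_g)^2\le Ce^{-h(2^\ell)}\le C(\log g)^{-3}.$$

A union bound and the Borel–Cantelli lemma show that, almost surely,

$$\sup_g\Big\{\log g\max_{j\text{ in group }g}|Z_j-G_g|\Big\}<\infty.$$

The maximum of $|Z_j|$ over groups $g\le\sqrt m$ is therefore at most $\sqrt{\log m}+O_{\mathbb P}(1)$, whereas $z_0\sim\sqrt{2\log m}$. Over groups $\sqrt m<g\le m+1$, it is at most $\max_{g\le m+1}|G_g|+O_{\mathbb P}(1/L)$. Since $m\overline\Phi(z_0)\to0$, we conclude that $\mathbb P(H_n^{\rm abs}>z_0)\to0$. □

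**COROLLARY 5.2.** *Let $\log p_n\le n^{1-\varepsilon}$ for some $\varepsilon>0$. If $\log p_n/\log n\to\infty$, there is a fixed population, with identical marginals having moments of all orders, for which $d_{\rm K}(M_n,H_n)\to1$. If $\log p_n/\log n\not\to\infty$, this is impossible for every triangular array whose marginal moments of each order are uniformly bounded.*

PROOF. In the first case, choose $n_j\ge2$ with $n_{j+1}\ge2n_j$ and $\log p_n\ge j^2\log n$ for $n\ge n_j$. Let $w$ interpolate linearly between the values $w(n_j)=j$, and put $h(t)=w(t)\log t$. Then $h$ is slowly varying, $h(t)/\log t\to\infty$, and $\kappa_n\ge L/h(n)\to\infty$.

For large $t_0$, let $F$ be symmetric with equality in (1.1), and place its remaining mass at two points chosen to make the variance one. This law is extremal and has all moments, so Theorem 5.1 applies.

In the second case, $p_n\le n^A$ along a subsequence, for some $A$. Theorem 4.2(i), applied to a moment class with $\nu>2+2A$, gives $d_{\rm K}\to0$ along it. □

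## 6. Implications and scope

Corollary 5.2 replaces the order $(\log n)^3$ in Theorems 3.2 and 4.1 of Wu (2026) by the optimal condition $\log p/\log n\to\infty$. The separating thresholds are $O(\sqrt{\log p})$. When $\log p=n^{o(1)}$, the tail ratios therefore diverge inside every moderate deviation range of the conjecture of Qiu, Chen and Shao (2025).

The upper bounds also give a correction for tests. Suppose that moments of order $\nu$ are bounded and $p\sim n^A$, and let $z_\beta$ be the upper $\beta$-quantile of $H_n$, with $\beta<1/2$. By (3.7) and Lemmas 3.1 and 3.2,

$$\limsup_n\mathbb P\Big(M_n>\sqrt{z_\beta^2+\lfloor2A/(\nu-2)\rfloor}\Big)\le\beta$$

under arbitrary dependence.

The counterexamples do not use the recent bound (3.2), which enters only the upper bounds. Two boundary questions remain. We have not identified the limiting error when $\alpha=0$ and $\kappa_n$ tends to a positive integer. When $\alpha>0$ and $\kappa_n$ has a finite positive limit, we have shown only that the error stays away from both zero and one.

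## References

BASSILY, R., NISSIM, K., SMITH, A., STEINKE, T., STEMMER, U. AND ULLMAN, J. (2016). Algorithmic stability for adaptive data analysis. *Proc. 48th ACM STOC*, 1046–1059.

BINGHAM, N. H., GOLDIE, C. M. AND TEUGELS, J. L. (1987). *Regular Variation*. Cambridge Univ. Press.

CHERNOZHUKOV, V. AND CHETVERIKOV, D. (2026). High-dimensional moderate deviations and Gaussian bootstrap over rectangles. arXiv:2612.11551.

CHERNOZHUKOV, V., CHETVERIKOV, D. AND KATO, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* **162**, 47–70.

CHERNOZHUKOV, V., CHETVERIKOV, D., KATO, K. AND KOIKE, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, version of 12 December 2026.

CRAIG, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *Proc. IEEE MILCOM*, 571–575.

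JING, B.-Y., SHAO, Q.-M. AND WANG, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.* **31**, 2167–2215.

KOCK, A. B. AND PREINERSTORFER, D. (2024). A remark on moment-dependent phase transitions in high-dimensional Gaussian approximations. arXiv:2310.12863.

MCSHERRY, F. AND TALWAR, K. (2007). Mechanism design via differential privacy. *Proc. 48th IEEE FOCS*, 94–103.

QIU, J., CHEN, S. X. AND SHAO, Q.-M. (2025). Self-normalized Cramér type moderate deviation theorem for Gaussian approximation. *Ann. Statist.* **53**, 1319–1346.

SHAO, Q.-M. (1999). A Cramér type large deviation result for Student's t-statistic. *J. Theoret. Probab.* **12**, 385–398.

SU, Z.-Y. AND ZHAO, Y.-K. (2026). Sharp high-dimensional self-normalized central limit theorems. arXiv:2611.31060.

WU, W., GUO, X. AND ZHOU, W.-X. (2026). Cramér-type Gaussian and bootstrap approximations for maxima of self-normalized sums. arXiv:2612.20356.

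WU, W. B. (2026). A counterexample to Gaussian approximation for maxima of self-normalized sums. Preprint.

ZHANG, D. AND WU, W. B. (2017). Gaussian approximation for high dimensional time series. *Ann. Statist.* **45**, 1895–1919.
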